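# Every Label-Free Validator Contains a Pseudo-Labeler

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo-label validation selects a model under covariate shift by scoring candidates against imputed target labels. Its guarantees require a good imputer, and many competing criteria try to do without one. We prove a converse. Any label-free validator that stays accurate under all small reweightings of the source can be converted, as a black box, into an imputer. The conversion assumes no model class and holds at each source distribution separately. Suppose a validator has error $\delta$ with $n$ labeled and $n_0$ unlabeled points, where $n\ge n_0\gtrsim\delta^{-2}$, for density ratios in $[1-\tau,1+\tau]$. From $N$ labels we obtain an imputer with squared error $O(\delta/\tau+\delta^2nn_0/N)$, and both terms are optimal. For noiseless labels we find the optimal constants. With polynomially more data and time, pseudo-label validation comes within a factor two of the worst-case regret of any validator, and a corrected version matches it on symmetric ranges of density ratios. For noisy and noiseless labels alike, efficient label-free validation is equivalent to efficient learning.

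## 1. Introduction

Under covariate shift (Shimodaira, 2000), the source and target domains share the conditional law of the label but have different input distributions. When the target is unlabeled, even choosing between two trained models is difficult. Proposed criteria include importance-weighted cross-validation (Sugiyama et al., 2007), neighborhood density (Saito et al., 2021) and thresholded confidence (Garg et al., 2022). Benchmarks have not identified a uniform winner (Lalou et al., 2025).

Pseudo-label validation, introduced by Wang (2026) and extended to generalized linear model (GLM) losses by Weill & Wang (2026a;b), fills in the target labels with an imputation model. Their oracle inequalities show that an imputer with small bias selects well even if its variance is large. Such imputers are available for kernel classes. For deep models, Weill & Wang (2026b) leave the quality of the imputer as an empirical assumption. Is this a weakness of their method, or does every method need an imputer? Choosing between two models reveals a single bit, so one might hope to do it without being able to predict any label.

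We show that every method that handles all mild shifts contains an imputer. The construction replaces one point of the validator's unlabeled sample by a query point $x$ and records how the output changes. Suitably smoothed and scaled, this change is a pseudo-label for $x$. Its variance is large, but its bias along a prescribed direction is controlled by the validator's bias. We choose these directions adaptively and average out the variance. This gives a learner with optimal label complexity (Theorems 4.1 and 4.2) and, for noiseless labels, a learner with optimal constants (Theorem 4.3). The validator may use any pretrained representation or side knowledge, and we run it only on constant candidates.

The closest statement in the adaptation literature is due to Garg et al. (2022), who show that identifying target accuracy is as hard as identifying the optimal predictor. That result concerns identifiability, which holds automatically in our setting. Ben-David & Urner (2012) and Hanneke et al. (2023) prove statistical lower bounds for adaptation and for selection among hypothesis classes on particular hard instances. Klivans et al. (2026) establish computational equivalences for learners that may reject a shifted test distribution.

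Technically, the closest work is the equivalence between learning and refutation (Vadhan, 2017; Kothari & Livni, 2018). It combines the hybrid argument of Yao (1982) with boosting, and Corollary 5.3 follows that template. Our main theorems give more: they apply at a fixed source distribution and determine the optimal label complexity or the optimal constant. Their proofs borrow jackknife pseudo-values (Tukey, 1958), stabilization by bagging (Soloff et al., 2024), approachability (Blackwell, 1956), and the minimax approach to hard-core lemmas (Impagliazzo, 1995; Holenstein, 2005; Vadhan & Zheng, 2013).

## 2. Label-free validation setup

### 2.1. GLM losses under covariate shift

A *source* is a law of $(x,y)\in\mathcal X\times[0,1]$, with covariate marginal $P$ and conditional mean $\mu(x)=\mathbb E[y\mid x]$. Labels are *noiseless* if $y=\mu(x)$ almost surely. A target has covariate law $Q$ and the same conditional law of $y$. For $0\le\alpha<1<\beta$, define

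$$\mathcal Q[\alpha,\beta]=\{Q:\alpha\le dQ/dP\le\beta\},\qquad \mathcal Q_\tau=\mathcal Q[1-\tau,1+\tau].$$

The target risk of a predictor $f$ is

$$R_Q(f)=\mathbb E_Q[a(f(x))-\mu(x)f(x)].$$

Here $a:\mathbb R\to\mathbb R$ is differentiable and strictly convex, and the range of $a'$ contains $(0,1)$. This covers the square, logistic and Poisson losses. We make no assumption on $\mu$.

The losses of two candidates $f_1,f_2$ differ by $u(x)(c(x)-y)$, where

$$u=f_1-f_2,\qquad c=\frac{a(f_1)-a(f_2)}{f_1-f_2},$$

and $c=0$ where $u=0$. To fix the scale, call the pair *admissible* if $|u|\le1$ and $0\le c\le 1$. The second condition is automatic for the logistic loss.

### 2.2. Selectors and scorers

A *validator* is a randomized algorithm that receives $n$ labeled source examples $\mathcal D$ and $n_0$ independent unlabeled target points $\mathcal D_0$. We consider two kinds.

A *selector* also receives an admissible pair and returns one of the two candidates. It has *regret $\xi$ on $\mathcal Q$* if, for every $Q\in\mathcal Q$ and every admissible pair, with probability at least $2/3$ its choice has risk within $\xi$ of the better one.

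A *scorer* receives a function $u:\mathcal X\to[-1,1]$ and returns an estimate $V\in[-1,1]$ of $\mathbb E_Q[u\mu]$, which is the part of a risk difference that involves labels. Our reductions use only $u\equiv1$. For that input, define

$$\operatorname{bias}(Q)=\mathbb E[V]-\mathbb E_Q[\mu],\qquad b=\sup_{Q\in\mathcal Q}|\operatorname{bias}(Q)|,\qquad v=\sup_{Q\in\mathcal Q}\operatorname{Var}(V),$$

where $V$ is run with $\mathcal D_0\sim Q^{\otimes n_0}$. With binary labels, any estimator of target accuracy gives such a $V$ when applied to the classifier that always predicts 1.

The quantities $\xi$, $b$ and $v$ refer to one source and may vary from source to source. The following lemma, proved in Appendix A, lets us work with scorers.

**Lemma 2.1.** *Let $J\ge2$ be an integer and $K=\lceil54\log J\rceil$. A selector with regret $\xi$ on $\mathcal Q$ yields a scorer for $u\equiv1$ with root mean squared error at most $\xi+2/J$ on $\mathcal Q$. The scorer uses $Kn$ labeled points, $Kn_0$ unlabeled points and $KJ$ calls to the selector, all on constant candidates.*

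## 3. Jackknife pseudo-labels

If a scorer could average $\mu$ over its target sample, replacing one point $x'$ by $x$ would change its output by $(\mu(x)-\mu(x'))/n_0$. A general scorer need not behave this way. It may ignore small changes, or react to them erratically. We handle the first problem by moving the target along a segment between two distributions $Q_-$ and $Q_+$, which forces the output to move. We handle the second by resampling the other points.

**Algorithm 1 (Jackknife imputer).** The inputs are a scorer $V$, labeled source examples, and samplers for $Q_+$ and $Q_-$.

1. Draw $\lambda$ uniformly from $[0,1]$ and set $Q_\lambda=\lambda Q_++(1-\lambda)Q_-$. Draw $2n_0$ independent points $\{z_{i,0},z_{i,1}\}_{i\in[n_0]}$ from $Q_\lambda$.
2. Independently draw a labeled sample $\mathcal D$ of size $n$, one further labeled example $(x',y')$, and a uniform index $I\in[n_0]$.
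3. For each $l\in[n_0]$, draw a uniform string $\sigma^l\in\{0,1\}^{n_0}$ and fresh random coins for $V$. Let $A_l(x)$ be the output of $V$, with those coins, on $\mathcal D$ and the target sample $(z_{i,\sigma^l_i})_{i\in[n_0]}$ whose $I$-th entry is replaced by $x$.
4. Return the function
$$\tilde y(x)=y'+\sum_{l=1}^{n_0}\big(A_l(x)-A_l(x')\big).$$

Below, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(P)$, and $w_\pm=dQ_\pm/dP$.

**Lemma 3.1.** *The imputer satisfies $\mathbb E\langle1,\tilde y-\mu\rangle=0$ and*

$$\mathbb E\langle w_+-w_-,\ \tilde y-\mu\rangle=\operatorname{bias}(Q_+)-\operatorname{bias}(Q_-).\tag{3.1}$$

*If $w_\pm\ge1/2$ and $\operatorname{Var}(V)\le v$ under every $Q_\lambda$, then*

$$\mathbb E\|\tilde y-\mu\|^2\le2+24n_0v.\tag{3.2}$$

The proof is in Appendix B. Without resampling, the variance bound would be of order $n_0^2v$. The saving of a factor $n_0$ is what makes our label complexity optimal.

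Identity (3.1) controls the bias in one direction. We want that direction to be the residual $\mu-g$ of the current imputer $g$. The residual is unknown, but source labels let us sample targets tilted along it.

**Algorithm 2 (Learning from a scorer).** Start from $g_0\equiv1/2$. For $t=1,\dots,T$, using fresh data:

1. Let $s(x,y)=y-g_{t-1}(x)$. To sample from $Q_\pm$, draw two labeled examples $(x_1,y_1)$ and $(x_2,y_2)$. Return $x_1$ with probability
$$\tfrac12\pm\tfrac\tau4\big(s(x_1,y_1)-s(x_2,y_2)\big),$$
and return $x_2$ otherwise.
2. Run Algorithm 1 with these samplers to obtain $\tilde y_t$.
3. Let $g_t$ be $(1-1/t)g_{t-1}+\tilde y_t/t$, clipped to $[0,1]$.

The labels in step 1 are discarded, so the scorer sees an ordinary covariate shift.

## 4. Generic conversion of validators into imputers

**Theorem 4.1 (Validation implies learning).** *Let $\tau\in(0,1/2]$. For every scorer and every source, the output of Algorithm 2 satisfies*

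$$\mathbb E\|g_T-\mu\|^2\le\frac{2b}{\tau}+\frac{2+24n_0v}{T},\tag{4.1}$$

*where $b$ and $v$ are taken on $\mathcal Q_\tau$ at that source. The algorithm uses $T(n+4n_0+1)$ labeled examples and $O(T^2n_0^2)$ calls to the scorer. Evaluating $g_T$ at a point takes $Tn_0$ calls.*

The proof is deferred to Appendix B. This is a converse to Theorem 4.1 of Weill & Wang (2026b). There, the imputer's bias limits the validator and its variance is discounted. Here, the validator's bias limits the imputer and its variance is averaged away.

Suppose the scorer has root mean squared error at most $\delta$, and $n\ge n_0\ge7/\delta^2$. Given $N\ge6n$ labels, the choice $T=\lfloor N/(6n)\rfloor$ gives

$$\mathbb E\|g_T-\mu\|^2\le\frac{2\delta}{\tau}+\frac{300\,\delta^2nn_0}{N}.\tag{4.2}$$

No conversion has a better rate, even with unlimited computation.

**Theorem 4.2 (Optimality).** *Let $\tau\in(0,1/2]$, $\delta\in(0,1]$, $\min(n,n_0)\ge7/\delta^2$ and $N\ge1$. There are a family of sources with noiseless binary labels and a single scorer such that:*

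1. *The scorer has root mean squared error at most $\delta$ for every source in the family, every $Q\in\mathcal Q_\tau$ and every $|u|\le1$.*
2. *Every learner $g$ that uses $N$ labeled examples satisfies, for some source in the family,*
$$\mathbb E\|g-\mu\|^2\ge\frac1{200}\min\Big\{1,\ \frac\delta\tau+\frac{\delta^2nn_0}{N}\Big\}.$$

The proof is in Appendix D. Thus validation can be cheaper than learning, but by a bounded amount. To reach squared error of order $\delta/\tau$, the learner needs $O(\tau\delta nn_0)$ labels, and in general this many are required.

For noiseless labels, a different choice of directions gives optimal constants and also covers large shifts.

**Theorem 4.3 (Optimal constants).** *Let $\gamma\in(0,1/2)$. In each case below there is a black-box conversion of scorers into imputers $g:\mathcal X\to[0,1]$ such that, at every source with noiseless labels, the stated bound holds with probability at least $1-\gamma$.*

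*(a) For $\tau\in(0,1]$, with $b$ taken on $\mathcal Q_\tau$,*
$$\tau\,\|g-\mu\|_{L^1(P)}\le b+\gamma.$$

*(b) For $B\ge3/2$, with $b$ taken on $\mathcal Q[0,B]$,*
$$\sup_{Q\in\mathcal Q[0,B]}\|g-\mu\|_{L^1(Q)}\le2b+2\gamma.$$

*The numbers of labeled examples, calls to the scorer and arithmetic operations are polynomial in $n$, $n_0$, $1/\gamma$, and $1/\tau$ or $B$. The conversion does not need to know $b$.*

The proof is deferred to Appendix C.

*Remark 4.1 (The constants cannot be lowered).* Let $P$ be uniform on a finite set whose size tends to infinity, and assign label 1 to a random fraction $\rho$ of it. For $\rho=1/2$, the constant scorer $1/2$ has $b=\tau/2$ on $\mathcal Q_\tau$. For $\rho=1/(2B)$, the constant scorer $1/4$ has $b=1/4$ on $\mathcal Q[0,B]$. With a fixed number of labels, every imputer has error $1/2-o(1)$ under the distribution that weights the two classes equally. That distribution is $P$ in the first case and belongs to $\mathcal Q[0,B]$ in the second.

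With noisy labels, (4.1) gives an $L^1$ error of order $\sqrt b$ for fixed $\tau$. The next result, proved in Appendix D, shows that this square root is unavoidable.

**Proposition 4.4.** *Let $\epsilon\in(0,1/4]$ and $n_0,N\ge1$. There is a family of sources with noisy binary labels, each equipped with a scorer having $b\le5\epsilon^2$ on $\mathcal Q[0,2]$, with the following property. Any algorithm that uses $N$ labeled examples, and at most $e^{2n_0\epsilon^2}/16$ black-box calls to the scorer for training and one prediction, has $\mathbb E\|g-\mu\|_{L^1(P)}\ge\epsilon/4$ for some member of the family.*

## 5. Examples of application

### 5.1. Pseudo-label validation competes with every selector

Take an imputer $g$ and fresh samples of size $n'$ from each domain. The rule of Weill & Wang (2026b) minimizes

$$\widehat R(f)=\frac1{n'}\sum_{i=1}^{n'}\big(a(f(x_{0i}))-g(x_{0i})f(x_{0i})\big).\tag{5.1}$$

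We also consider a version corrected by source residuals, in the manner of prediction-powered inference (Angelopoulos et al., 2023):

$$\widehat R^{\,c}(f)=\widehat R(f)-\frac1{n'}\sum_{i=1}^{n'}\big(y_i-g(x_i)\big)f(x_i).\tag{5.2}$$

**Corollary 5.1 (Completeness).** *Fix a selector, $\gamma\in(0,1/2)$, and one of the two target families in Theorem 4.3. With polynomial overhead, one can construct an imputer with the following property at every noiseless source. Let the selector have regret $\xi$ at that source. Take any target in the family, any $m$ pairwise admissible candidates, and $n'\ge C\gamma^{-2}\log(m/\gamma)$ for a universal constant $C$. Then, with probability at least $1-\gamma$:*

*(a) on $\mathcal Q_\tau$, the minimizer of (5.2) has risk within $\xi+\gamma$ of the best candidate;*

*(b) on $\mathcal Q[0,B]$, the minimizer of (5.1) has risk within $2\xi+\gamma$ of the best candidate.*

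The imputer is trained before any target data or candidate is seen. Proofs for this section are in Appendix E.

With noisy labels we obtain an oracle inequality. Suppose $\mu=a'(f^*)$, and $a''\ge k>0$ on an interval containing all values of $f^*$ and of the candidates. Let $\mathcal R_j$ be the excess risk of $f_j$ over $f^*$ under the empirical distribution of the target covariates. If $\hat\jmath$ minimizes (5.1) with $g=g_T$, then for every $Q\in\mathcal Q[0,B]$ and $\epsilon>0$,

$$\mathbb E\mathcal R_{\hat\jmath}\le(1+\epsilon)\,\mathbb E\min_j\mathcal R_j+\Big(1+\frac1\epsilon\Big)\frac{2B}{k}\Big(\frac{2b}\tau+\frac{2+24n_0v}T\Big).\tag{5.3}$$

No pointwise consistency of the imputer is needed.

### 5.2. Efficient validation is equivalent to efficient learning

Consider a family of sources indexed by a size parameter $d$, with possibly noisy labels. Running time counts samples and real arithmetic operations.

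**Corollary 5.2.** *Fix $\tau\in(0,1/2]$ and the square, logistic or Poisson loss. The following are equivalent, each required uniformly over the family.*

1. *A selector achieves any regret $\xi>0$ on $\mathcal Q_\tau$ in time $\operatorname{poly}(d,1/\xi)$.*
2. *A learner achieves $\mathbb E\|g-\mu\|^2\le\epsilon$ for any $\epsilon>0$, with training and evaluation time $\operatorname{poly}(d,1/\epsilon)$.*
3. *With a suitable imputer, rule (5.1) achieves any regret $\xi>0$ on $\mathcal Q[0,B]$ among $m$ pairwise admissible candidates, with probability at least $2/3$, in time $\operatorname{poly}(d,B,m,1/\xi)$.*

Hardness results for improper learning therefore transfer to validation. For example, if one-way functions exist, then so do pseudorandom functions (Goldreich et al., 1986; Håstad et al., 1999). No efficient learner predicts them with constant advantage under the uniform distribution. By Theorem 4.3(a), every efficient scorer then has worst-case bias at least $\tau/2-o(1)$ on these labelings. The source label average, which ignores the target, has bias at most $\tau/2$.

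### 5.3. A threshold at naive source validation

Now use the 0–1 loss, with noiseless labels from a Boolean class $\mathcal C$. For $Q\in\mathcal Q_\tau$ and $\tau<1$, every classifier's target error lies between $1-\tau$ and $1+\tau$ times its source error. Source validation thus achieves the approximation factor $(1+\tau)/(1-\tau)$, up to sampling error.

**Corollary 5.3.** *Let $\tau\in(0,1]$ and $\kappa(1-\tau)+2\xi<1+\tau$. Suppose a polynomial-time rule chooses between the two constant classifiers so that, with probability at least $2/3$,*
$$\operatorname{err}_Q(\text{choice})\le\kappa\,\operatorname{err}_Q(\text{better one})+\xi$$
*for every $P$, every concept in $\mathcal C$, and every $Q\in\mathcal Q_\tau$ obtained by changing the class proportions. Then $\mathcal C$ is PAC learnable in polynomial time.*

Conversely, pseudo-labels from a PAC learner achieve $\kappa=1$ with arbitrarily small $\xi$. So either pseudo-labeling solves the selection problem efficiently, or no efficient distribution-free rule improves on the factor of source validation.

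## 6. Conclusion

A validator that works for all small reweightings of the source contains an imputer, which can be extracted with an optimal number of labels. In this sense the need for an imputer belongs to the validation problem, and pseudo-labeling only makes it explicit.

Our results assume bounded labels and overlap, and they compare worst cases over a range of density ratios. They do not restrict methods that assume a known or simple ratio. The polynomial in Theorem 4.3 is large and has not been optimized. Two questions remain open: the optimal label complexity when $n_0\gg n$, and whether a validator that works for every $P$ admits an efficient conversion with near-linear label complexity.

## Impact Statement

This work is theoretical. It cautions against trusting label-free performance estimates when the labels cannot be predicted and nothing is known about the structure of the shift.

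## Appendices

**Notations.** For a possibly random function $h$, the symbols $\mathbb E_Qh$ and $\operatorname{Var}_Q(h)$ refer to $h(x)$ with $x\sim Q$ and $h$ held fixed. A plain $\mathbb E$ averages over all remaining randomness. Validators are measurable and return an output on every input. We set $\operatorname{sgn}(0)=1$.

## A. Preliminaries

### A.1. Proof of Lemma 2.1

Let $\theta=\mathbb E_Q\mu$ and $c_j=(j-\frac12)/J$ for $j\in[J]$. The continuous map $f\mapsto a(f+1)-a(f)$ has limits $\inf a'\le0$ and $\sup a'\ge1$. Hence there is a constant $f_j$ with $a(f_j+1)-a(f_j)=c_j$. The pair $(f_j+1,f_j)$ is admissible, and

$$R_Q(f_j+1)-R_Q(f_j)=c_j-\theta.$$

Split the data into $K$ independent batches and run the selector on every pair in every batch. Let $V$ be the fraction of indices $j$ for which $f_j+1$ wins a majority of the batches.

If $|c_j-\theta|>\xi$, Hoeffding's inequality shows that the vote is wrong with probability at most $e^{-K/18}\le J^{-3}$. So with probability at least $1-J^{-2}$,

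$$\#\{j:c_j<\theta-\xi\}\le JV\le\#\{j:c_j\le\theta+\xi\},$$

which gives $|V-\theta|\le\xi+1/(2J)$. Since $|V-\theta|\le1$ always, the root mean squared error is at most $\xi+1/(2J)+1/J$. ∎

### A.2. Regret of the pseudo-label rules

**Lemma A.1.** *Fix $g:\mathcal X\to[0,1]$ and $m$ pairwise admissible candidates, and let $e=2\sqrt{\log(m/\gamma)/n'}$. With probability at least $1-\gamma$, the minimizer of (5.1) has regret at most $\|g-\mu\|_{L^1(Q)}+e$. If $Q\in\mathcal Q_\tau$, then with the same probability the minimizer of (5.2) has regret at most $\tau\|g-\mu\|_{L^1(P)}+e$.*

*Proof.* Compare a candidate with the best one, with $u,c$ as in Section 2.1. The true risk difference is $\mathbb E_Q[u(c-\mu)]$. The difference in (5.1) has mean $\mathbb E_Q[u(c-g)]$, so its bias is $\mathbb E_Q[u(\mu-g)]$. For (5.2) the bias is $\mathbb E_P[(dQ/dP-1)u(\mu-g)]$. These biases are bounded by the two stated norms.

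Each empirical difference is a sum of at most two independent averages of $n'$ variables in $[-1,1]$. By Hoeffding's inequality, it falls more than $e$ below its mean with probability at most $\exp(-n'e^2/4)=\gamma/m$. Take a union bound, and note that the selected candidate has a nonpositive empirical difference. ∎

## B. Proofs of Lemma 3.1 and Theorem 4.1

### B.1. Proof of Lemma 3.1

Write $S=\sum_lA_l$, so that $\tilde y=y'+S-S(x')$. Since $(x',y')$ is independent of $S$, we have $\mathbb E\,\mathbb E_P\tilde y=\mathbb Ey'=\mathbb E_P\mu$. This is the first claim.

**Bias.** Let $F(\lambda)$ be the mean of $V$ under the target $Q_\lambda$. It is a polynomial in $\lambda$. Differentiating the product measure $Q_\lambda^{\otimes n_0}$ gives

$$F'(\lambda)=\sum_{i=1}^{n_0}\int\mathbb E\big[V\text{ with $i$-th target entry }x\big]\,(Q_+-Q_-)(dx),$$

where the other entries are i.i.d. from $Q_\lambda$. Given $\lambda$ and $I$, the other entries used by $A_l$ have exactly this law. Averaging over $I$ and then over $\lambda$ gives

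$$\mathbb E\langle w_+-w_-,S\rangle=n_0\,\mathbb E\langle w_+-w_-,A_1\rangle=\int_0^1F'(\lambda)\,d\lambda=F(1)-F(0).\tag{B.1}$$

The function $w_+-w_-$ is orthogonal to constants, so we may replace $S$ by $\tilde y$. Subtracting $\langle w_+-w_-,\mu\rangle=\mathbb E_{Q_+}\mu-\mathbb E_{Q_-}\mu$ proves (3.1).

**Variance.** Condition on $\lambda$ throughout. Given $(\mathcal D,z)$, let $U(\sigma)$ be the output of $V$ on $(z_{i,\sigma_i})_i$, averaged over its coins. Let $\bar A_i(x)$ be the output with the $i$-th entry replaced by $x$, averaged over both the coins and a uniform $\sigma$.

The functions $2\sigma_i-1$ are centered and orthonormal. The coefficient of $U$ on the $i$-th one is $\frac12(\bar A_i(z_{i,1})-\bar A_i(z_{i,0}))$. Bessel's inequality gives

$$\frac14\sum_{i=1}^{n_0}\big(\bar A_i(z_{i,1})-\bar A_i(z_{i,0})\big)^2\le\operatorname{Var}_\sigma(U).$$

Unconditionally, $(z_{i,\sigma_i})_i$ is an i.i.d. sample from $Q_\lambda$. By the law of total variance, the right side has expectation at most $v$. The function $\bar A_i$ does not depend on $(z_{i,0},z_{i,1})$, so the $i$-th square has expectation $2\,\mathbb E\operatorname{Var}_{Q_\lambda}(\bar A_i)$. Therefore

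$$\mathbb E\operatorname{Var}_{Q_\lambda}(\bar A_I)\le2v/n_0.$$

The law of total variance also gives $\mathbb E\operatorname{Var}_{Q_\lambda}(A_1)\le v$.

Given $(\mathcal D,z,I)$, the functions $A_l$ are i.i.d. with mean $\bar A_I$. Since $\operatorname{Var}_{Q_\lambda}$ is a quadratic form,

$$\mathbb E\operatorname{Var}_{Q_\lambda}(S)=n_0\,\mathbb E\operatorname{Var}_{Q_\lambda}(A_1)+n_0(n_0-1)\,\mathbb E\operatorname{Var}_{Q_\lambda}(\bar A_I)\le3n_0v.$$

Finally, $P\le2Q_\lambda$ implies $\operatorname{Var}_P(S)\le2\operatorname{Var}_{Q_\lambda}(S)$. With $x\sim P$ independent of everything else,

$$\mathbb E\|\tilde y-\mu\|^2\le2\,\mathbb E(y'-\mu(x))^2+2\,\mathbb E(S(x)-S(x'))^2\le2+4\,\mathbb E\operatorname{Var}_P(S)\le2+24n_0v.\qquad∎$$

### B.2. Proof of Theorem 4.1

Condition on the first $t-1$ rounds and let $r=\mu-g_{t-1}$. Then $\mathbb E[s(x,y)\mid x]=r(x)$ and $|s|,|r|\le1$. For bounded $\phi$, the sampler in step 1 satisfies

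$$\mathbb E_{Q_\pm}\phi=\mathbb E_P\phi\pm\frac\tau4\,\mathbb E\big[(s(x_1,y_1)-s(x_2,y_2))(\phi(x_1)-\phi(x_2))\big]=\mathbb E_P\phi\pm\frac\tau2\operatorname{Cov}_P(r,\phi).$$

Thus $w_\pm=1\pm\frac\tau2(r-\mathbb E_Pr)$. In particular, every $Q_\lambda$ lies in $\mathcal Q_\tau$ and $w_\pm\ge1/2$. Since $r=(w_+-w_-)/\tau+\mathbb E_Pr$, Lemma 3.1 gives

$$\mathbb E\langle r,\mu-\tilde y_t\rangle\le\frac{2b}\tau,\qquad\mathbb E\|\mu-\tilde y_t\|^2\le W:=2+24n_0v.$$

Clipping can only move a value closer to $\mu(x)\in[0,1]$, so $t\,|\mu-g_t|\le|(t-1)r+\mu-\tilde y_t|$ pointwise. With $e_t=\mathbb E\|\mu-g_t\|^2$, expanding the square gives

$$t^2e_t\le(t-1)^2e_{t-1}+2(t-1)\frac{2b}\tau+W.$$

Summing over $t$ yields $T^2e_T\le T(T-1)\cdot2b/\tau+TW$, which implies (4.1).

Each round uses $n+1$ labeled examples directly and $4n_0$ more to sample the points $z$. Evaluating $g_t$ at a point takes $tn_0$ calls, and each round needs $O(n_0)$ such evaluations. The calls do not nest, because the scorer is always run with $u\equiv1$. ∎

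## C. Proof of Theorem 4.3

We treat a general family $\mathcal Q[\alpha,\beta]$. Algorithm 1 always satisfies $|\tilde y-\mu|\le H:=1+2n_0$. Define

$$\rho=\min(1-\alpha,\beta-1),\qquad\epsilon=\frac{\gamma}{6\beta H},\qquad\zeta=\frac{\epsilon\rho}{2\beta},\qquad L=\lceil2\beta\log(1/\epsilon)\rceil,$$

$$\Lambda=\frac{\beta H}{\zeta^2},\qquad\Gamma=H+\Lambda\beta,\qquad T=\Big\lceil\frac{4\beta^2\Gamma^2\big(1+\sqrt{2\log(1/\gamma)}\big)^2}{\gamma^2}\Big\rceil,\qquad\eta=\frac{\beta}{\Gamma\sqrt T}.$$

**Step 1: a sampler.** Let $p:\mathcal X\to[\alpha,\beta]$ be a function that we can evaluate at labeled examples. With probability $\epsilon$, return a fresh source covariate. Otherwise examine up to $L$ labeled examples, accept each with probability $p(x)/\beta$, and return the first accepted covariate. If none is accepted, return a fresh source covariate.

Suppose $\bar p:=\mathbb E_Pp$ satisfies $|\bar p-1|\le\zeta$. The output then has density

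$$w=(1-\epsilon')\,p/\bar p+\epsilon',\qquad\epsilon'=\epsilon+(1-\epsilon)(1-\bar p/\beta)^L\in[\epsilon,2\epsilon].$$

We have $|p/\bar p-p|\le2\beta\zeta=\epsilon\rho$ and $(1-\epsilon')p+\epsilon'\in[\alpha+\epsilon\rho,\ \beta-\epsilon\rho]$. Consequently

$$\alpha\le w\le\beta,\qquad|w-p|\le3\epsilon\beta.\tag{C.1}$$

**Step 2: the algorithm.** Start from $p_1=q_1\equiv1$. In round $t$, run Algorithm 1 with the samplers of $p_t$ and $q_t$ in the roles of $Q_+$ and $Q_-$, obtaining $\tilde y_t$. Draw a fresh labeled example with covariate $x''$, and set

$$\nu_t=\Lambda(p_t(x'')-1),\qquad\nu_t'=\Lambda(q_t(x'')-1).$$

With $\Pi$ denoting clipping to $[\alpha,\beta]$, update

$$p_{t+1}=\Pi\big(p_t+\eta(\mu-\tilde y_t-\nu_t)\big),\qquad q_{t+1}=\Pi\big(q_t+\eta(\tilde y_t-\mu-\nu_t')\big).$$

Because $y=\mu(x)$, these functions can be evaluated at any labeled example with at most $Tn_0$ calls. This is the only use of noiseless labels.

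The updates are pointwise gradient steps (Zinkevich, 2003) for the affine payoff

$$G_t(p,q)=\langle p-q,\mu-\tilde y_t\rangle-\nu_t(\mathbb E_Pp-1)-\nu'_t(\mathbb E_Pq-1).$$

**Step 3: the expected payoff is small.** Conditionally on the past,

$$\mathbb EG_t(p_t,q_t)=\mathbb E\langle p_t-q_t,\mu-\tilde y_t\rangle-\Lambda(\mathbb E_Pp_t-1)^2-\Lambda(\mathbb E_Pq_t-1)^2.$$

If either mean differs from 1 by more than $\zeta$, this is at most $\beta H-\Lambda\zeta^2=0$. Otherwise (C.1) shows that $Q_\pm\in\mathcal Q[\alpha,\beta]$, and that replacing $p_t-q_t$ by $w_+-w_-$ changes the first term by at most $6\epsilon\beta H=\gamma$. By (3.1), the conditional mean is at most $2b+\gamma$ in both cases.

Also $|G_t(p_t,q_t)|\le\beta H+2\Lambda\beta^2\le2\beta\Gamma$. By the Azuma–Hoeffding inequality, with probability at least $1-\gamma$,

$$\sum_{t=1}^TG_t(p_t,q_t)\le T(2b+\gamma)+2\beta\Gamma\sqrt{2T\log(1/\gamma)}.\tag{C.2}$$

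**Step 4: comparison with arbitrary weights.** Fix measurable $p,q:\mathcal X\to[\alpha,\beta]$ and let $d_t=\mu-\tilde y_t-\nu_t$, so that $|d_t|\le\Gamma$. Clipping is a contraction, so pointwise

$$(p_{t+1}-p)^2\le(p_t-p)^2-2\eta\,d_t(p-p_t)+\eta^2\Gamma^2.$$

Summing gives

$$\sum_td_t(p-p_t)\le\frac{\beta^2}{2\eta}+\frac{\eta\Gamma^2T}{2}=\beta\Gamma\sqrt T.$$

The same argument applies to $q$. Integrating both bounds against $P$,

$$\sum_tG_t(p,q)\le\sum_tG_t(p_t,q_t)+2\beta\Gamma\sqrt T.$$

On the event (C.2), the choice of $T$ therefore gives $T^{-1}\sum_tG_t(p,q)\le2b+2\gamma$ simultaneously for all such $p,q$.

Define

$$h=\frac1T\sum_{t=1}^T\Big(\tilde y_t+\frac{\nu_t-\nu_t'}2\Big),\qquad r=\mu-h,$$

and output $g$, the function $h$ clipped to $[0,1]$. Then $|g-\mu|\le|r|$.

If $\mathbb E_P(p+q)=2$, then $\mathbb E_Pp-1=-(\mathbb E_Pq-1)=\frac12\mathbb E_P(p-q)$, so the average payoff equals $\langle p-q,r\rangle$. We have shown that

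$$\langle p-q,r\rangle\le2b+2\gamma\quad\text{whenever }\alpha\le p,q\le\beta\text{ and }\mathbb E_P(p+q)=2.\tag{C.3}$$

**Step 5: the two cases.** For (a), take $p=1+\tau\operatorname{sgn}r$ and $q=1-\tau\operatorname{sgn}r$. Then (C.3) reads $2\tau\,\mathbb E_P|r|\le2b+2\gamma$.

For (b), let $Q\in\mathcal Q[0,B]$ have density $w$, and set $\phi=(B-w)/(2(B-1))$. Then $\mathbb E_P\phi=1/2$, and $0\le\phi\le B-w$ because $B\ge3/2$. Take

$$p=w\mathbf 1\{r\ge0\}+\phi,\qquad q=w\mathbf 1\{r<0\}+\phi.$$

These satisfy the conditions of (C.3), and $\langle p-q,r\rangle=\mathbb E_Q|r|$. ∎

## D. Proofs of the lower bounds

### D.1. Proof of Theorem 4.2

Let $\mathcal X=\{0\}\cup[M]$, with $P(0)=1-\rho$ and $P(j)=\rho/M$ for $j\in[M]$. The family consists of all binary labelings with $\mu(0)=0$.

Under independent fair labels, a learner has expected squared error at least $1/4$ at each unseen point of $[M]$. If $N\rho/M\le1/2$, its worst-case risk is therefore at least

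$$\frac\rho4\Big(1-\frac\rho M\Big)^N\ge\frac\rho8.\tag{D.1}$$

We give two choices of $(\rho,M)$, each with its own scorer.

**The bias term.** Take $\rho=\min\{1,\delta/(2\tau)\}$ and $M=2N$. The source average of $u(x)y$ has bias at most $\tau\rho\le\delta/2$ and variance at most $1/n$. Its mean squared error is at most $\delta^2$.

**The variance term.** Take $M=\lfloor\delta^2nn_0/3\rfloor\ge\delta^2nn_0/6$ and $\rho=\min\{1,M/(2N)\}$. Use the collision statistic

$$V=\frac1{nn_0}\sum_{i=1}^n\sum_{l=1}^{n_0}\varphi(x_i,x_{0l}),\qquad\varphi(x,x_0)=\frac M\rho\,u(x)\mu(x)\mathbf 1\{x=x_0\},$$

which is computable because $y_i=\mu(x_i)$. With $w=dQ/dP\le3/2$,

$$\mathbb E[\varphi\mid x]=(wu\mu)(x),\qquad\mathbb E[\varphi\mid x_0]=(u\mu)(x_0),\qquad\mathbb E\varphi^2\le\frac M\rho\,Q([M])\le\frac{3M}2.$$

So $V$ is unbiased. Grouping covariances according to whether two summands share a source point, a target point or both,

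$$\operatorname{Var}(V)\le\frac9{4n}+\frac1{n_0}+\frac{3M}{2nn_0}\le\delta^2.$$

Clipping $V$ to $[-1,1]$ does not increase its error.

Use whichever construction has the larger $\rho$. By (D.1), the learner's risk is at least

$$\frac1{96}\min\Big\{1,\max\Big(\frac\delta\tau,\frac{\delta^2nn_0}N\Big)\Big\},$$

which implies the claim. ∎

### D.2. Proof of Proposition 4.4

Let $P$ be uniform on $[M]$ and $\mu=\frac12+\epsilon\chi$, where $\chi\in\{\pm1\}^M$. Define

$$V_0=\frac1{2n_0}\sum_iu(x_{0i}),\qquad Z=\frac1{n_0}\sum_iu(x_{0i})\chi(x_{0i}),$$

$$V_\chi=V_0+\epsilon Z\,\mathbf 1\{|Z|>4\epsilon\text{ and the }x_{0i}\text{ are distinct}\}.$$

The statistic $V_0+\epsilon Z$ is unbiased. It differs from $V_\chi$ by at most $4\epsilon^2$ when the points are distinct, and by at most $\epsilon$ otherwise. For large $M$, the bias of $V_\chi$ on $\mathcal Q[0,2]$ is therefore at most $5\epsilon^2$.

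Draw $\chi$ uniformly. For large $M$, the $N$ training covariates and an independent test point $x$ are distinct with probability at least $7/8$. Condition on such points, on the training labels and on the algorithm's coins. The signs $\chi(j)$ remain independent, with means at most $2\epsilon$ in absolute value, and $\chi(x)$ is a fair sign.

Run the algorithm against $V_0$. Its queries and its prediction at $x$ are now fixed. By Hoeffding's inequality, $V_\chi$ differs from $V_0$ on a given query with probability at most $2e^{-2n_0\epsilon^2}$. So the run against $V_\chi$ is identical with probability at least $7/8$.

The fixed prediction is at distance at least $\epsilon$ from $\mu(x)$ with probability at least $1/2$. The average error is thus at least $\epsilon\cdot\frac78\big(\frac12-\frac18\big)\ge\epsilon/4$. ∎

## E. Proofs of Section 5

### E.1. Proof of Corollary 5.1

Apply Lemma 2.1 with $J=\lceil16/\gamma\rceil$, which gives a scorer with $b\le\xi+\gamma/8$. Apply Theorem 4.3 with parameter $\gamma/8$. With probability at least $1-\gamma/8$, the imputer satisfies

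- $\tau\|g-\mu\|_{L^1(P)}\le\xi+\gamma/4$ in case (a);
- $\|g-\mu\|_{L^1(Q)}\le2\xi+\gamma/2$ in case (b).

Now apply Lemma A.1 with failure probability $\gamma/2$, choosing $C$ so that $e\le\gamma/2$. ∎

### E.2. Proof of inequality (5.3)

Let the subscript 0 denote the empirical inner product and norm on the target sample. Strong convexity gives $\|f_j-f^*\|_0\le\sqrt{2\mathcal R_j/k}$. As in Weill & Wang (2026b), minimality of $\hat\jmath$ gives, for every $j$,

$$\mathcal R_{\hat\jmath}-\mathcal R_j\le\langle g-\mu,f_{\hat\jmath}-f_j\rangle_0\le\sqrt{2/k}\,\|g-\mu\|_0\big(\sqrt{\mathcal R_{\hat\jmath}}+\sqrt{\mathcal R_j}\big).$$

Hence $\sqrt{\mathcal R_{\hat\jmath}}\le\min_j\sqrt{\mathcal R_j}+\sqrt{2/k}\,\|g-\mu\|_0$. Square this using $(p+q)^2\le(1+\epsilon)p^2+(1+1/\epsilon)q^2$. Then apply $\mathbb E\|g-\mu\|_0^2\le B\,\mathbb E\|g-\mu\|^2$ and (4.1). ∎

### E.3. Proof of Corollary 5.2

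For 1 ⇒ 2, use Lemma 2.1 with $\xi=\tau\epsilon/8$ and $J=\lceil16/(\tau\epsilon)\rceil$. The constants $f_j$ have closed forms for the three losses. The resulting scorer has $2b/\tau\le\epsilon/2$ and $v\le1$. A polynomial value of $T$ makes the second term of (4.1) at most $\epsilon/2$.

For 2 ⇒ 3, note that $\mathbb E\|g-\mu\|_{L^1(Q)}\le\sqrt{B\epsilon}$. Take $\epsilon=\xi^2/(144B)$. By Markov's inequality, this norm is at most $\xi/2$ with probability at least $5/6$. Apply Lemma A.1 with failure probability $1/6$ and $n'$ large enough that $e\le\xi/2$.

Finally, 3 ⇒ 1 holds because $\mathcal Q_\tau\subseteq\mathcal Q[0,2]$. ∎

### E.4. Proof of Corollary 5.3

We use the theorem of Schapire (1990): a class is PAC learnable in polynomial time if some polynomial-time learner, for every distribution and concept, outputs with high probability an efficiently evaluable hypothesis with error at most $1/2-1/\operatorname{poly}$.

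Let $D$ be any covariate distribution, let $\pi$ be its fraction of positive labels, and set $\gamma_0=1/(12n_0)$. If $|\pi-1/2|\ge\gamma_0$, a constant classifier has advantage at least $\gamma_0$ over random guessing.

Otherwise, let $P$ be $D$ reweighted to have equal class proportions. It is within total variation distance $\gamma_0$ of $D$. Let $Q_\pm$ have densities $w_\pm=1\pm\tau(2\mu-1)$ with respect to $P$. All three distributions can be sampled from labeled examples of $D$ by rejection.

Under $Q_\pm$, the two constant classifiers have errors $(1-\tau)/2$ and $(1+\tau)/2$. The condition on $\kappa$ and $\xi$ forces the rule to choose the better one with probability at least $2/3$. Let $V\in\{0,1\}$ be its choice. In the notation of Appendix B.1, $F(1)-F(0)\ge1/3$.

The function $A_1$ from Algorithm 1 is now a classifier, and

$$\langle w_+-w_-,A_1\rangle=2\tau\big(\tfrac12-\operatorname{err}_P(A_1)\big).$$

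By (B.1), its expected advantage under $P$ is at least $1/(6\tau n_0)\ge2\gamma_0$. Its expected advantage under $D$ is then at least $\gamma_0$. Since the advantage never exceeds $1/2$, it is at least $\gamma_0/2$ with probability at least $\gamma_0$.

Draw polynomially many independent copies of $A_1$, abandoning any rejection step that exceeds a polynomial number of trials. Choose the best among these copies and the two constants on a polynomial-size hold-out sample. With high probability the result has advantage at least $\gamma_0/4$, and Schapire's theorem applies. ∎
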